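# Maximin Specification Testing with Data-driven Bandwidth: The Optimal Rule and the Cost of Cross-validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

This study finds the kernel and the bandwidth that maximize the uniform power of specification tests for linear and non-linear instrumental variable regression models. For Hölder alternatives of any smoothness $s>0$ and instruments of any dimension $d$, we derive the exact limit of the best uniform power available to any test. A kernel test attains this limit, and every test that attains it is asymptotically equivalent to that test. Its kernel is the covariance function of smallest $L^2$ norm among stationary Hölder random fields of unit variance. Its data-driven bandwidth varies with the instrument in proportion to $(\sigma^4/f)^{1/(2s+d)}$, where $\sigma^2$ is the error variance and $f$ is the instrument density. We also find the exact separation rate of the Gaussian-kernel test with a least squares cross-validated bandwidth. It misses the optimal rate by a power of the sample size unless $s=2+d/4$.

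**Keywords:** uniform power; specification test; instrumental variable regression; optimal kernel; bandwidth selection; cross-validation

**JEL Classification:** C12; C14

## 1 Introduction

The minimax approach judges a specification test by its lowest power over smooth alternatives at a given distance from the model (Ingster, 1993). Most results identify only the rate at which this distance may shrink. A rate cannot rank two kernels or fix the value of a bandwidth. Nor can it tell whether kernel tests give away power that another test could obtain.

Guerre and Lavergne (2002) obtained the rate $n^{-2s/(4s+d)}$ for regression models with Hölder smoothness $s\ge d/4$. Hitomi, Iwasawa, and Nishiyama (2021) extended it to instrumental variable (IV) models and examined the test of Zheng (1996) with a cross-validated bandwidth. They left two problems open: to select the bandwidth by maximizing uniform power, and to treat $s<d/4$ when the error variance is unknown.

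This study solves the first problem for every $s>0$. Because the error distribution is left unspecified, the solution also answers the second. We give a distance $\rho_n(\tau)$ at which no level-$\alpha$ test has limiting uniform power above $\Phi(\tau-z_\alpha)$. A kernel test with a location-dependent, data-driven bandwidth reaches this bound and is essentially the only test that does. Under heteroskedasticity, Zheng's test generally falls short of it for every kernel and every bandwidth.

We then determine what cross-validation achieves. Its separation rate has three regimes, and for $s<2$ it equals the estimation rate $n^{-s/(2s+d)}$. This corrects the conclusion of Hitomi et al. (2021) that cross-validation gives a rate optimal test over a range of smoothness values.

Exact minimax power is known for ellipsoids (Ermakov, 1990; Ji & Nussbaum, 2017) and for other sets defined through coefficients in an orthonormal basis (Ingster & Suslina, 2003; Ermakov, 2017). The closest regression results are those of Ingster and Sapatinas (2009) and Comminges and Dalalyan (2013). They treat ellipsoids with a known design law, a constant error variance and, in the Sobolev case, $s>d/4$. For Hölder balls, Lepski and Tsybakov (2000) found exact constants under sup-norm separation. We know of no published counterpart for the $L^2$ separation used in specification testing.

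Our argument keeps Ermakov's idea of a saddle point between a quadratic test and a prior. His reduction to coordinates is unavailable for a Hölder ball. We use instead the fact that signs can be changed on large spatial blocks at almost no cost in smoothness. This leads to a convex problem over covariance functions, whose first-order condition yields an inequality for each individual Hölder function.

Other bandwidth rules have different aims. Gao and Gijbels (2008) maximize power against a specified local alternative. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) attain adaptive rates, and Sang, Lin, and Zhu (2026) study rates for spectrally regularized tests. Hsiao, Li, and Racine (2007) derive the null distribution of a cross-validated kernel test.

Section 2 describes the model. Section 3 gives the power bound, and Section 4 constructs the test that attains it. Section 5 treats cross-validation, and Section 6 concludes. Proofs are in Appendix A, and the lemmas stated there are proved in the supplemental material that follows it.

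## 2 Framework

We observe a random sample $\{Y_i,X_i,Z_i\}_{i=1}^n$ from a law $P$ with $Z\in[0,1]^d$. For a known function $g$ and $\theta\in\Theta\subset\mathbb R^p$, define

$$u(\theta)=Y-g(X,\theta),\qquad \delta_{P,\theta}(z)=E_P[u(\theta)\mid Z=z],\qquad \Delta(P)^2=\inf_{\theta\in\Theta}E_P[\delta_{P,\theta}(Z)^2].$$

The null hypothesis $H_0$ states that $\delta_{P,\theta}=0$ for some $\theta$. Regression is the case $X=Z$.

Write $s=k+\gamma$, with $k\ge0$ an integer and $\gamma\in(0,1]$. Smoothness is measured by

$$[\varphi]_s=\max_{|\beta|=k}\ \sup_{x\ne y}\frac{|\partial^\beta\varphi(x)-\partial^\beta\varphi(y)|}{|x-y|^\gamma}.$$

Fix a bounded function $q:[0,1]^d\to\mathbb R^p$ whose coordinates are linearly independent in $L^2$. The estimator $\hat\theta$ minimizes $|\sum_iq(Z_i)u_i(\theta)|$. For a bounded symmetric function $A$, put $A_{ij}=A(Z_i,Z_j)$ and

$$T(A,\theta)=\frac{\sum_{i<j}A_{ij}u_i(\theta)u_j(\theta)}{\{\sum_{i<j}A_{ij}^2u_i(\theta)^2u_j(\theta)^2\}^{1/2}}.$$

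When $A$ is a kernel evaluated at $(z-z')/h$, this is Zheng's statistic up to the factor $\{n/(n-1)\}^{1/2}$.

Undefined statistics are set to zero. Throughout, $\Phi$ is the standard normal distribution function, $\alpha\in(0,1)$, and $\Phi(z_\alpha)=1-\alpha$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3 Optimal Uniform Power

Fix $M<\infty$, and let $\mathcal P$ be the set of laws satisfying the following assumptions.

**Assumption 1.** *$Z$ has a density $f_P$ with $1/M\le f_P\le M$ on $[0,1]^d$.*

**Assumption 2.** *$\Theta$ is compact and convex. The function $g(x,\cdot)$ has two continuous derivatives, both bounded in norm by a fixed function $\bar g(x)$, and $E_P[\bar g(X)^4\mid Z]\le M$.*

**Assumption 3.** *Some $\theta_P\in\Theta$ solves $E_P[q(Z)u(\theta_P)]=0$, and $|E_P[q(Z)u(\theta)]|\ge|\theta-\theta_P|/M$ on $\Theta$.*

**Assumption 4.** *$E_P[u(\theta_P)^4\mid Z]\le M$, and $\sigma_P^2(Z)\equiv\operatorname{var}_P(u(\theta_P)\mid Z)\ge1/M$.*

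Assumption 3 bounds $|\hat\theta-\theta_P|$ by $2M$ times the largest deviation of the sample moments from their expectations. The maximal inequality for Lipschitz parametric classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35) then gives $\hat\theta-\theta_P=O_p(n^{-1/2})$ uniformly over $\mathcal P$. We call $\delta_P=\delta_{P,\theta_P}$ the misspecification.

Like other efficiency bounds, ours is stated around an arbitrary null law $P_0$. We assume that $P_0$ satisfies Assumptions 1–4 with $M/2$ in place of $M$, and that $f=f_{P_0}$ and $\sigma^2=\sigma_{P_0}^2$ are Lipschitz. Write $\theta_0=\theta_{P_0}$ and $E_0=E_{P_0}$. The alternatives are

$$\mathcal M_n(\rho)=\Big\{P\in\mathcal P:\ [\delta_P]_s\le L,\ \ \Delta(P)\ge\rho,\ \ \|f_P-f\|_\infty+\|\sigma_P^2-\sigma^2\|_\infty\le\frac1{\log n}\Big\}.$$

Thus the smoothness bound is placed on the misspecification. The last restriction ties the bound to one pair $(f,\sigma^2)$, which our test does not need to know.

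Let $\mathcal C$ be the set of functions $\Gamma(t)=E[\xi(0)\xi(t)]$, where $\xi$ is a square integrable, strictly stationary random field on $\mathbb R^d$ with $[\xi]_s\le1$ almost surely. Define

$$\kappa=\inf\Big\{\int_{\mathbb R^d}\Gamma(t)^2dt:\ \Gamma\in\mathcal C,\ \Gamma(0)=1\Big\}.\tag{1}$$

**Proposition 1. (Optimal Kernel)** *For all $s>0$ and $d\ge1$, we have $0<\kappa<\infty$, and (1) has a unique minimizer $K$. It is continuous, even, and positive definite. If $s=d=1$, then*

$$1.68<6\pi/5^{3/2}<\kappa\le151\sqrt3/140<1.87.$$

The number $6\pi/5^{3/2}$ is Ermakov's constant for the first-order Sobolev ball in this normalization. The strict inequality shows that our problem is not solved by enclosing the Lipschitz ball in the Sobolev ball.

For $\tau>0$, set

$$J=\int f^{\frac d{2s+d}}\sigma^{\frac{8s}{2s+d}},\qquad \bar h_n=\Big(\frac{2\tau^2}{\kappa JL^4n^2}\Big)^{\frac1{4s+d}},\qquad \rho_n(\tau)=LJ^{1/2}\bar h_n^{\,s}.\tag{2}$$

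The uniform power of a test $\phi_n$ is $\pi_n(\phi_n)=\inf\{E_P\phi_n:P\in\mathcal M_n(\rho_n(\tau))\}$.

**Theorem 1. (Power Bound)** *Let $s,L,\tau>0$. Every sequence of tests with $\limsup E_0\phi_n\le\alpha$ satisfies*

$$\limsup_{n\to\infty}\pi_n(\phi_n)\le\Phi(\tau-z_\alpha).$$

The bound also covers tests that know $P_0$. Letting $\tau\downarrow0$ shows that uniform power is trivial at distances $o(n^{-2s/(4s+d)})$. For $s<d/4$, the rate $n^{-1/4}$, which is attainable with a known error variance (Guerre & Lavergne, 2002), is therefore unattainable here.

## 4 Smoothing-type Test

The bandwidth that attains the bound is

$$h_n(z)=\bar h_n\Big(\frac{\sigma^4(z)}{f(z)}\Big)^{\frac1{2s+d}}.\tag{3}$$

For comparison, balancing squared bias and variance in estimation gives $\{\sigma^2/(nf)\}^{1/(2s+d)}$. The testing bandwidth is of smaller order, and its elasticity with respect to the error variance is twice as large.

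To estimate (3), use the first $n_0=\lceil n/\log n\rceil$ observations as a pilot sample, and let $\tilde\theta$ be the estimator computed from them. Partition $[0,1]^d$ into cubes $D$ of side $1/\lceil\log n\rceil$. Let $\hat f_D$ be the pilot histogram on $D$, and let $\hat\sigma_D^2$ be the pilot average of $u_i(\tilde\theta)^2$ over $Z_i\in D$. Substituting these step functions for $f$ and $\sigma^2$ in (2) and (3) gives bandwidths $\hat h_D$.

We also taper $K$. For $R\ge2$, put $\eta=1/(4+\log R)$. Choose a smooth function $\chi$ with values in $[0,1]$ that vanishes outside $[\eta,1-\eta]^d$, equals one on $[2\eta,1-2\eta]^d$, and satisfies $|\partial^\beta\chi|\le C_\beta\eta^{-|\beta|}$. Define

$$K_R(t)=K(t)\int\chi(x)\chi(x+t/R)\,dx.$$

Take any $R=R_n\to\infty$ with $R_n=(\log n)^{o(1)}$. Our statistic is $T_n=T(\hat A,\tilde\theta)$, computed from the remaining $n-n_0$ observations, where

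$$\hat A(z,z')=\sum_D\frac{1\{z,z'\in D\}}{\hat f_D\hat h_D^{\,d}}K_R\Big(\frac{z-z'}{\hat h_D}\Big).$$

It is a studentized sample analogue of $E[uE(u\mid Z)]$.

**Theorem 2. (Maximin Optimality)** *Let $s,L,\tau>0$.*

*(i) $T_n$ converges weakly to $N(0,1)$, uniformly over all null laws in $\mathcal P$.*

*(ii) For every $x$, $\ \liminf_n\inf_{P\in\mathcal M_n(\rho_n(\tau))}P(T_n>x)\ge\Phi(\tau-x)$. Hence $\phi_n^*=1\{T_n>z_\alpha\}$ attains the bound of Theorem 1.*

*(iii) If $\limsup E_0\phi_n\le\alpha$ and $\pi_n(\phi_n)\to\Phi(\tau-z_\alpha)$, then $E_0|\phi_n-\phi_n^*|\to0$.*

A researcher who wants power $1-\beta>\alpha$ sets $\tau=z_\alpha+z_\beta$. To first order, $\rho_n(\tau)$ is then the smallest misspecification that any test can detect uniformly with that power. The next result bounds the loss from using the usual statistic.

**Corollary 1.** *Let $K'$ be even, bounded, and integrable, with $\|K'\|_2>0$. Let $b_n$ be deterministic, with $n^{-2+c}\le b_n^d\le n^{-c}$ for some $c>0$. Zheng's level-$\alpha$ test with kernel $K'$ and bandwidth $b_n$ has $\limsup\pi_n\le\Phi(r_*\tau-z_\alpha)$, where*

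$$r_*=\frac{\int\sigma^4fh_n^{-d/2}}{\big(\int\sigma^4f^2\int\sigma^4h_n^{-d}\big)^{1/2}}\le1.$$

The factor $r_*$ does not depend on $n$. With uniformly distributed instruments, $r_*<1$ whenever $\sigma^2$ is not constant.

## 5 Cross-validation

Let $\varphi_h$ be the $N(0,h^2I_d)$ density, and let $T^Z(h)=T(A,\hat\theta)$ with $A(z,z')=\varphi_h(z-z')$. Following Hitomi et al. (2021), the bandwidth $h_{cv}$ minimizes

$$CV(h)=\sum_{i=1}^n\{Y_i-\hat m_{-i}(Z_i)\}^2w(Z_i),$$

where $\hat m_{-i}$ is the leave-one-out Nadaraya–Watson estimator with kernel $\varphi_h$. We minimize over the grid

$$H_n=\{e^{-j/\log n}:j\in\mathbb N\}\cap[n^{-1/d+\epsilon_0},\,n^{-\epsilon_0}].$$

Here $\epsilon_0>0$ is so small that $1/(d+4)$ and $1/(d+2\min\{s,2\})$ lie in $(\epsilon_0,1/d-\epsilon_0)$. The following conditions are of the standard type under which cross-validation selects the order $n^{-1/(d+4)}$.

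**Assumption 5.** *The functions $f$ and $m_0(z)=E_0[Y\mid Z=z]$ are infinitely differentiable on $[0,1]^d$. The error $\omega=Y-m_0(Z)$ has a bounded conditional fourth moment and a continuous positive conditional variance $\varsigma^2$. The weight $w$ is continuous, takes values in $[0,1]$, and has compact support in $(0,1)^d$. The function $B=\frac12\sum_j\partial_j^2m_0+\nabla m_0\cdot\nabla f/f$ is not identically zero on $\{w>0\}$.*

Let $P^\delta$ be the law of $(Y+\delta(Z),X,Z)$ when $(Y,X,Z)\sim P_0$, and put $\|\delta\|_w^2=\int\delta^2wf$. Define

$$\mathcal D_n(\rho)=\Big\{\delta:\ [\delta]_s\le L,\ \ \|\delta\|_\infty\le\frac1{\log n},\ \ \int q\delta f=0,\ \ \Delta(P^\delta)\ge\rho,\ \ \|\delta\|_w\ge\rho\Big\}.$$

For large $n$, the corresponding laws belong to $\mathcal M_n(\rho)$. The last restriction favors cross-validation, because it prevents an alternative from hiding where $w=0$.

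**Theorem 3. (Rate under Cross-validation)** *Suppose Assumption 5 also holds, and let*

$$\rho_n^{cv}=\begin{cases}n^{-s/(2s+d)},&0<s<2,\\[2pt] n^{-s/(d+4)}(\log n)^{-s/2},&2\le s<2+d/4,\\[2pt] n^{-(d+8)/(4d+16)},&s\ge2+d/4.\end{cases}$$

*Then $P_0(T^Z(h_{cv})>z_\alpha)\to\alpha$. Moreover, $p_n=\inf_{\delta\in\mathcal D_n(\rho_n)}P^\delta(T^Z(h_{cv})>z_\alpha)$ satisfies*

*(i) $\limsup p_n\le\alpha$ if $\rho_n/\rho_n^{cv}\to0$;*

*(ii) $p_n\to1$ if $\rho_n/\rho_n^{cv}\to\infty$ and $\mathcal D_n(\rho_n)$ is non-empty.*

The rate $\rho_n^{cv}$ equals $n^{-2s/(4s+d)}$ at $s=2+d/4$. At every other $s$, it is slower by a power of $n$.

For $s=d=1$, cross-validation gives $n^{-1/3}$ instead of $n^{-2/5}$. The proof of (i) applies equally to a deterministic bandwidth of order $n^{-1/5}$, although such a bandwidth meets both order conditions in Theorem 2 of Hitomi et al. (2021). The discrepancy comes from their Lemma S.15. It assigns to the product $\delta f$ the sum of the smoothness orders of its factors, whereas in general only the smaller order is available.

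## 6 Conclusion

Against Hölder alternatives, kernel tests lose nothing relative to the class of all tests, provided that the kernel solves (1) and the bandwidth follows (3). The efficient test is asymptotically unique. Cross-validation attains the optimal rate at only one smoothness value.

The results are asymptotic, and the optimal rule takes $s$ and $L$ as given. The kernel is characterized by a convex program, and we have not obtained it in closed form. Computing it and assessing the rule in finite samples are natural next steps.

## APPENDIX A: Proofs

For a cube $Q$ of side $b$, let $\|\varphi\|_Q^2=b^{-d}\int_Q\varphi^2$. Let $\Pi_Q$ be the $L^2(Q)$ projection onto polynomials of degree at most $k$, and let $\chi_Q$ be $\chi$ rescaled to $Q$. Taylor's theorem and the equivalence of norms on polynomials give, for $|\beta|\le k$,

$$\sup_Q|\varphi-\Pi_Q\varphi|\le C_0b^s[\varphi]_s,\qquad \sup_Q|\partial^\beta\varphi|\le Cb^{-|\beta|}\big(b^s[\varphi]_s+\|\varphi\|_Q\big).\tag{A.1}$$

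In particular, $\|\delta\|_\infty\le C\|\delta\|_2^{2s/(2s+d)}$ on $[0,1]^d$ when $[\delta]_s\le L$ and $\|\delta\|_2$ is bounded. Substitution in (2) and (3) gives

$$L^2\int fh_n^{2s}=\rho_n(\tau)^2,\qquad \frac{n^2\kappa\rho_n(\tau)^4}{\int\sigma^4h_n^{-d}}=n^2\kappa L^4\int\frac{f^2}{\sigma^4}h_n^{4s+d}=2\tau^2.\tag{A.2}$$

### A-1 Proof of Proposition 1

The set $\mathcal C$ is convex, since fields can be mixed. It is invariant under $\Gamma\mapsto b^{2s}\Gamma(\cdot/b)$, and its members are continuous, even, and positive definite.

Let $\psi$ be supported in a cube of side $R$. With independent random signs $\epsilon_j$ and an independent shift $V_0$ uniform on $[0,R]^d$, the field

$$\sum_{j\in\mathbb Z^d}\epsilon_j\psi(x-V_0-Rj)\quad\text{is stationary, with}\quad\Gamma(t)=R^{-d}\int\psi(x)\psi(x+t)\,dx.\tag{A.3}$$

Taking a small smooth bump for $\psi$ and rescaling shows that $\kappa<\infty$.

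Now let $\xi$ generate $\Gamma\in\mathcal C\cap L^2$, and let $Q$ have side $b$. The integral kernel of $\Pi_Q$ has an $L^2$ norm that does not depend on $b$, so

$$E\int_Q(\Pi_Q\xi)^2=\iint_{Q^2}\Pi_Q(x,y)\Gamma(x-y)\,dx\,dy\le Cb^{d/2}\|\Gamma\|_2.$$

By (A.1), $|\xi|\le2|\Pi_Q\xi|$ wherever $|\xi|>2C_0b^s$. Stationarity therefore yields

$$E\big[\xi(0)^21\{|\xi(0)|>2C_0b^s\}\big]\le Cb^{-d/2}\|\Gamma\|_2.$$

Thus the variables $\xi_l(0)^2$ are uniformly integrable along a minimizing sequence for (1).

By (A.1) and the Arzelà–Ascoli theorem, the laws of $\xi_l$ are tight for locally uniform convergence, and $\{[\xi]_s\le1\}$ is closed in that topology. A subsequential limit is therefore an admissible stationary field. Uniform integrability gives pointwise convergence of the covariances, and Fatou's lemma shows that their limit $K$ is a minimizer. It is unique by strict convexity. Continuity and $K(0)=1$ give $\kappa>0$.

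We record the first-order condition for later use. Put $a=d/(4s)$. Scaling gives $\|\Gamma\|_2^2\ge\kappa\Gamma(0)^{2+2a}$ on $\mathcal C$, with equality at $K$. Apply this to $(1-t)K+t\Gamma$ and differentiate at $t=0$:

$$\int K\Gamma\ge\kappa\{(1+a)\Gamma(0)-a\}\qquad\text{for all }\Gamma\in\mathcal C\cap L^2.\tag{A.4}$$

Finally, let $s=d=1$. Since $K\in L^2$ and $2-2K(t)\le t^2$, $K$ is the characteristic function of a density $p_K$ with second moment at most one. Such densities satisfy $\int p_K^2\ge3/5^{3/2}$, with equality only for the Epanechnikov density of unit variance (Hodges & Lehmann, 1956). Hence $\kappa=2\pi\int p_K^2\ge6\pi/5^{3/2}$.

Equality would give a field with compact spectrum, hence smooth paths, and with $E\xi'(0)^2=1$. Then $|\xi'|\equiv1$ and $|\xi(t)-\xi(0)|=|t|$, which contradicts $E\xi(t)^2=1$.

For the upper bound, use (A.3) with $\psi(x)=(\sqrt3-|x|)_+$ and $R=2\sqrt3$. This gives $\Gamma(t)=\frac32B_3(t/\sqrt3)$, where the centered cubic B-spline satisfies $B_3(0)=2/3$ and $\int B_3^2=151/315$. □

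### A-2 Proof of Theorem 2 (i) and (ii)

The first lemma says that Hölder functions can be cut and reassembled at little cost. The second turns (A.4) into an inequality for individual functions.

**Lemma 1.** *Let $\{Q\}$ be a locally finite family of cubes with disjoint interiors and sides $b_Q$. If $[\varphi_Q]_s\le1$ on $Q$ and $\|\varphi_Q\|_Q\le\lambda b_Q^s$ for each $Q$, then*

$$\Big[\sum_Q\chi_Q\varphi_Q\Big]_s\le1+C(\eta^\gamma+\eta^{-2s-d}\lambda).$$

**Lemma 2.** *There are numbers $\epsilon_R$, tending to zero as $R\to\infty$, with the following property. If $D$ is a cube of side at least $R^{4s+2}h$ and $[\delta]_s\le L$ on $D$, then*

$$\frac1{h^d}\iint_{D^2}K_R\Big(\frac{z-z'}h\Big)\delta(z)\delta(z')\,dz\,dz'\ge\kappa(1+a-\epsilon_R)\int_D\delta^2-\kappa(a+\epsilon_R)L^2h^{2s}|D|.$$

For deterministic $A$ and $P\in\mathcal P$, put $e_i=u_i(\theta_P)-\delta_P(Z_i)$, $F=\delta_Pf_P$, $n_2=n(n-1)/2$, and $v=E_P[A_{12}^2e_1^2e_2^2]$. Then $v\asymp\|A\|_2^2$. Regarding $A$ also as an integral operator, define

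$$U=\frac{\sum_{i<j}A_{ij}e_ie_j}{\sqrt{n_2v}},\qquad \nu=\sqrt{\frac{n_2}v}\,\langle F,AF\rangle,\qquad \varepsilon(A)=\frac{n^{-1}\|A\|_\infty+\sup_z\int|A(z,z')|dz'}{\|A\|_2}.$$

**Lemma 3.** *Uniformly over $\mathcal P$, $U$ converges weakly to $N(0,1)$ when $\varepsilon(A)\to0$. Moreover, $T(A,\theta)=(U+\nu+r_1)/(1+r_2)^{1/2}$, where, with suprema over $|\theta-\theta_P|\le n^{-1/2}\log n$,*

$$E\sup|r_1|\le C(\log n)^2\Big\{\varepsilon(A)+\frac{\sqrt n\|AF\|_2}{\|A\|_2}+\|\delta_P\|_\infty+n^{-1/2}\Big\},$$

$$E\sup|r_2|\le C\big\{\varepsilon(A)+\|\delta_P\|_\infty^2+n^{-1/2}\log n\big\}.$$

Consider the pilot event on which $|\tilde\theta-\theta_P|\le n^{-1/2}\log n$ and, for every $D$, the estimates $\hat f_D$ and $\hat\sigma_D^2$ are within $n^{-1/4}$ of $P(Z\in D)/|D|$ and $E_P[u(\theta_P)^2\mid Z\in D]$. There are $O((\log n)^d)$ cubes, so Chebyshev's inequality shows that its probability tends to one uniformly over $\mathcal P$.

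Condition on a pilot sample in this event. Then $\hat h_D\asymp\bar h_n\asymp n^{-2/(4s+d)}$, and

$$\|\hat A\|_2^2\asymp\bar h_n^{-d},\qquad\|\hat A\|_\infty\le C\bar h_n^{-d},\qquad\sup_z\int|\hat A(z,z')|dz'\le CR^d.$$

Hence $\varepsilon(\hat A)=O(n^{-c})$ for every $s>0$. Under $H_0$ we have $\delta_P=0$, so Lemma 3 proves (i).

For (ii), take any sequence $P=P_n\in\mathcal M_n(\rho_n(\tau))$, and put $r=E_P[\delta_P(Z)^2]/\rho_n(\tau)^2\ge1$. On each $D$, we have $f_P/\hat f_D=1+O(1/\log n)$. Replacing $f_P$ by $\hat f_D$ therefore changes $\langle F,\hat AF\rangle$ by $O(R^d\|\delta_P\|_2^2/\log n)=o(\|\delta_P\|_2^2)$. Lemma 2 now gives

$$\langle F,\hat AF\rangle\ge\kappa\{1+a-o(1)\}\,r\rho_n(\tau)^2-\kappa\{a+o(1)\}L^2\sum_D\hat f_D\hat h_D^{2s}|D|.\tag{A.5}$$

Since $n\rho_n(\tau)^2\asymp\bar h_n^{-d/2}$, we have $n\|\hat AF\|_2^2/\|\hat A\|_2^2\le CR^{2d}\bar h_n^{d/2}r$. Also $\|\delta_P\|_\infty=O(n^{-c}r)$ by (A.1). Thus $r_1$ and $r_2$ are $O_p(n^{-c}r)$. In addition, $r_2=O_p(1)$ because $\delta_P$ is bounded.

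By passing to subsequences, it suffices to consider two cases. If $r\to\infty$, then (A.5) gives $\nu\ge cr$, and $T_n\to\infty$ in probability.

If $r$ is bounded, then $\|\delta_P\|_\infty\to0$, so $\hat h_D/h_n(z)\to1$ uniformly over $D$ and $z\in D$. By (A.2), (A.5), and $|K_R|\le|K|$,

$$\langle F,\hat AF\rangle\ge\{1-o(1)\}\kappa\rho_n(\tau)^2,\qquad v\le\{1+o(1)\}\kappa\int\sigma^4h_n^{-d}.$$

Using (A.2) again gives $\nu\ge\tau-o(1)$. Hence $T_n\ge U+\tau+o_p(1)$, which proves (ii). □

### A-3 Proof of Theorem 1 and Theorem 2 (iii)

Write $u=u(\theta_0)$, $G(z)=E_0[\partial_\theta g(X,\theta_0)\mid Z=z]$, and $\|m\|_f^2=\int m^2f$.

**Lemma 4.** *Let $\psi(Y,X,Z)$ be bounded, with $E_0[\psi\mid Z]=0$ and $E_0[\psi u\mid Z]=1$. Suppose $\int qmf=0$ and $\|m\|_\infty$ is sufficiently small. Let $P$ be either $P^m$ or the law with density $1+m(Z)\psi$ relative to $P_0$. Then $P\in\mathcal P$, $\theta_P=\theta_0$, $\delta_P=m$, $f_P=f$, $\|\sigma_P^2-\sigma^2\|_\infty\le C\|m\|_\infty$, and*

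$$\Delta(P)\ge\|m\|_f-C\Big|\int Gmf\Big|-C\|m\|_\infty^2.$$

**Lemma 5.** *For every $\epsilon>0$, there are probability densities $\mathcal L_n$ relative to $P_0^n$ such that $\limsup E_0\mathcal L_n^2\le\exp\{(1+\epsilon)^4\tau^2\}$ and, for every sequence of tests, $\pi_n(\phi_n)\le E_0[\mathcal L_n\phi_n]+o(1)$.*

We identify the likelihood ratio from its second moment and from the behavior of one statistic. This device comes from the small subgraph conditioning method (Janson, 1995).

Let $N\sim N(0,1)$, $\ell(x)=e^{\tau x-\tau^2/2}$, and $\ell_H=\min\{\ell,H\}$ for $H>0$. Apply Lemma 5 to the test $\ell_H(T_n)/H$. Since $\ell_H$ is non-decreasing, Theorem 2 (ii) gives

$$\liminf E_0[\mathcal L_n\ell_H(T_n)]\ge E\ell_H(N+\tau)=E[\ell(N)\ell_H(N)].$$

Theorem 2 (i) and $E\ell(N)^2=e^{\tau^2}$ then imply

$$\limsup E_0\{\mathcal L_n-\ell_H(T_n)\}^2\le e^{(1+\epsilon)^4\tau^2}-e^{\tau^2}+E\{\ell(N)-\ell_H(N)\}^2.$$

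Every subsequence has a further subsequence along which $(\phi_n,T_n)$ converges weakly under $P_0$ to some $(\phi,N)$. Use Lemma 5 and the Cauchy–Schwarz inequality, and then let $\epsilon\downarrow0$ and $H\uparrow\infty$. Along that subsequence,

$$\limsup\pi_n(\phi_n)\le E[\phi\,\ell(N)].\tag{A.6}$$

The right side equals

$$\Phi(\tau-z_\alpha)-\ell(z_\alpha)(\alpha-E\phi)-E\big[\,|\phi-1\{N>z_\alpha\}|\cdot|\ell(N)-\ell(z_\alpha)|\,\big].$$

As $E\phi\le\alpha$, Theorem 1 follows. If the bound is attained, then $\phi=1\{N>z_\alpha\}$ almost surely for every such limit. This proves Theorem 2 (iii). □

### A-4 Proof of Corollary 1

Let $A'(z,z')=K'((z-z')/b_n)$, so that $\varepsilon(A')=O(n^{-c})$. Under $P_0$, Lemma 3 reduces Zheng's statistic to the corresponding $U$. Deleting the pairs that involve a pilot observation changes it by $O_p((\log n)^{-1/2})$.

The numerator of $\varepsilon(\cdot)$ is a norm. Conditionally on the pilot sample, Lemma 3 therefore applies to each linear combination of the normalized kernels $\hat A$ and $A'$ whose variance does not vanish in the limit. The two statistics are thus jointly asymptotically normal along subsequences.

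To bound their correlation, apply the Cauchy–Schwarz inequality in $z'$ and use

$$\int\hat A^2\sigma^2f\,dz'\le\{1+o(1)\}\frac{\kappa\sigma^2(z)}{f(z)h_n(z)^d},\qquad b_n^{-d}\int A'^2\sigma^2f\,dz'\to\|K'\|_2^2\,\sigma^2(z)f(z).$$

The first relation is an asymptotic equality outside a set of $z$ of vanishing measure. The second holds boundedly at interior points. The limiting correlation is therefore at most $r_*$.

For a standard normal pair $(N',N)$ with correlation $r$, we have $E[1\{N'>z_\alpha\}\ell(N)]=\Phi(r\tau-z_\alpha)$. Now apply (A.6). □

### A-5 Proof of Theorem 3

Extend $f$ by zero outside $[0,1]^d$, and define

$$S_hm=\frac{\varphi_h*(mf)}{\varphi_h*f},\qquad V=\|\varphi_1\|_2^2\int w\varsigma^2,\qquad \mathcal R_\delta(h)=\|(I-S_h)(m_0+\delta)\|_w^2+\frac V{nh^d}.$$

Part (i) of the next lemma is a uniform version, on our grid, of the optimality theorem of Härdle and Marron (1985). Part (ii) says that cross-validation treats a weak oscillating misspecification as noise.

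**Lemma 6.** *(i) $\mathcal R_\delta(h_{cv})/\min_{H_n}\mathcal R_\delta\to1$ in $P^\delta$-probability, uniformly over $[\delta]_s\le L$ and $\|\delta\|_\infty\le1$.*

*(ii) Let $\delta=\sum_j\epsilon_j\delta_j$, with independent random signs. Suppose the $\delta_j$ are supported in distinct cubes of a partition of side $b$, and $|\delta_j|\le Cb^s$. If $nb^d\ge n^c$ and $nb^{2s+d}\to0$, then $\mathcal R_0(h_{cv})/\min_{H_n}\mathcal R_0\to1$ in probability, jointly over the signs and the data.*

*Step 1: The null bandwidth and the statistic.* Taylor expansion gives $(I-S_h)m_0=-h^2\{B+o(1)\}$ on the support of $w$. Near-minimizers of $\mathcal R_0$ are therefore asymptotic to

$$h_0=\{dV/(4\|B\|_w^2n)\}^{1/(d+4)}.$$

For $\delta\in\mathcal D_n(\rho_n)\cup\{0\}$, apply Lemma 3 to $A=\varphi_h(z-z')$, and write $U(h)$ and $\nu(h)$ for its two leading terms. The process $U$ does not depend on $\delta$. The Fourier transform of $\varphi_h$ lies in $[0,1]$, so, with $F=\delta f$,

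$$\nu(h)\asymp nh^{d/2}\langle F,\varphi_h*F\rangle\ge nh^{d/2}\|\varphi_h*F\|_2^2.\tag{A.7}$$

The grid has $O((\log n)^2)$ points. By Markov's inequality, with probability tending to one and simultaneously on $H_n$,

$$|U(h)|\le(\log n)^C,\qquad|r_1|\le(\log n)^C\big\{n^{-c}(1+\sqrt{\nu(h)})+\|\delta\|_\infty\big\},\qquad|r_2|\le(\log n)^C(n^{-c}+\|\delta\|_\infty).\tag{A.8}$$

For $t,t'$ in a compact subset of $(0,\infty)$, differentiating $\varphi_h$ in $h$ gives $E\{U(th_0)-U(t'h_0)\}^2\le C(t-t')^2$. By Kolmogorov's criterion, $t\mapsto U(th_0)$ is tight in the space of continuous functions. Hence

$$T^Z(h_{cv})=U(h_0)+o_p(1)\tag{A.9}$$

whenever $h_{cv}/h_0\to1$ in probability, $\|\delta\|_\infty=O(n^{-c})$, and $\sup_{h_0/2\le h\le2h_0}\nu(h)\to0$. Taking $\delta=0$ proves the statement about size.

*Step 2: Proof of (i).* Increasing $\rho_n$ shrinks $\mathcal D_n$, so we may assume $\rho_n\ge\rho_n^{cv}/\log n$. Let $b\sim C_1\rho_n^{1/s}$, with $1/b$ an integer. Each construction below satisfies

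$$[\delta]_s\le L,\qquad\|\delta\|_\infty\asymp\|\delta\|_w\asymp b^s,\qquad\int q\delta f=\int G\delta f=0,$$

with constants free of $C_1$. By Lemma 4, $\delta\in\mathcal D_n(\rho_n)$ when $C_1$ and $n$ are large.

Suppose $s<2$. Partition $[0,1]^d$ into cubes of side $b$ with lower corners $z_j$, and put $\delta_j(z)=cb^s\psi_j((z-z_j)/b)$ with $c$ small. Choose $\psi_j$ as a unit vector in a fixed finite-dimensional subspace of $C_c^\infty((0,1)^d)$ such that $\delta_jf$ is orthogonal to $q$, to $G$, and to all polynomials of degree below $N_0$. This is possible when the dimension exceeds the number of constraints.

Let $\delta=\sum_j\epsilon_j\delta_j$. Since $nb^{2s+d}\to0$, Lemma 6 (ii) gives $h_{cv}/h_0\to1$. For $h\asymp h_0$, Taylor expansion of $\varphi_h$ on each cube gives $\|\varphi_h*F\|_\infty\le Cb^s(b/h)^{N_0}$. As $b/h_0=O(n^{-c})$, a large $N_0$ makes $\nu(h)\to0$. By (A.9), the power averaged over the signs tends to $\alpha$.

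Suppose $s\ge2$. Put $\delta(z)=cb^s\cos(z_1/b)\psi(z)/f(z)$, where $z_1$ now denotes the first coordinate. Here $\psi$ is a unit vector in a fixed $(2p+1)$-dimensional subspace of $C_c^\infty(\{w>0\})$, chosen to satisfy the $2p$ orthogonality constraints. Since $\|\delta\|_\infty=o(h_0^2)$, we have $\mathcal R_\delta/\mathcal R_0\to1$ uniformly on $H_n$. Lemma 6 (i) gives $h_{cv}/h_0\to1$.

If $s\ge2+d/4$, then $\nu(h)\le Cnh_0^{d/2}\rho_n^2\to0$ for $h\asymp h_0$. If $s<2+d/4$, split the Fourier integral in (A.7) at frequency $1/(2b)$. For every $N_0$,

$$\langle F,\varphi_h*F\rangle\le Ce^{-h^2/(8b^2)}+C_{N_0}b^{N_0}.$$

In this case $h_0^2/(b^2\log n)\to\infty$, so again $\nu(h)\to0$. Equation (A.9) proves (i).

*Step 3: Localizing $h_{cv}$ under an arbitrary alternative.* Choose $\psi\in C_c^\infty(\{w>0\})$ with $\int\psi Bf\ne0$. We have

$$\int\psi\,(\varphi_h*f)\,(I-S_h)\delta=\int\delta\,\{\psi\,(\varphi_h*f)-f\,(\varphi_h*\psi)\}=O(h^2\|\delta\|_\infty)=o(h^2).$$

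With $m_0$ in place of $\delta$, the left side equals $-h^2\{\int\psi Bf+o(1)\}$. Therefore $\|(I-S_h)(m_0+\delta)\|_w\ge ch^2$ on $H_n$.

Let $s'=\min\{s,2\}$ and $t_n=n^{-s'/(2s'+d)}$. Taylor expansion gives $\|(I-S_h)(m_0+\delta)\|_w\le Ch^{s'}$, so $\min_{H_n}\mathcal R_\delta\le Ct_n^2$. By Lemma 6 (i), with probability tending to one, $h=h_{cv}$ satisfies

$$h^4+\frac1{nh^d}+\|(I-S_h)\delta\|_w^2\le Ct_n^2.\tag{A.10}$$

*Step 4: Proof of (ii).* If $s<2$, then $\|\delta\|_w/t_n\to\infty$, and (A.10) gives $\|S_h\delta\|_w\ge t_n$ at $h=h_{cv}$. By (A.7) and (A.10),

$$\nu(h)\ge cnh^{d/2}t_n^2\ge ch^{-d/2}\ge cn^{\epsilon_0d/2}.$$

The test therefore rejects with probability tending to one, by (A.8).

If $s\ge2$, then (A.10) gives $h_{cv}\asymp h_0$. Partition $[0,1]^d$ into cubes $Q$ of side $b\asymp\rho_n^{1/s}$. By (A.1) and $\|F\|_2\ge cb^s$,

$$\sum_Qb^d\sup_Q(|F|+b|\nabla F|)^2\le C\|F\|_2^2.$$

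For $|t|\le b$, translation by $t$ moves at most a fraction $C|t|/b$ of each cube out of that cube. It follows that $\|F(\cdot+t)-F\|_2^2\le C(|t|/b)\|F\|_2^2$, and this bound is trivial for $|t|>b$. Hence, for $b'=cb$ with $c$ small,

$$\langle F,\varphi_{b'}*F\rangle=\|F\|_2^2-\tfrac12\int\varphi_{b'}(t)\|F(\cdot+t)-F\|_2^2\,dt\ge\tfrac12\|F\|_2^2.$$

In the Fourier domain, apply Jensen's inequality if $h\ge b'$ and monotonicity otherwise. This gives

$$\langle F,\varphi_h*F\rangle\ge2^{-1-(h/b')^2}\|F\|_2^2.$$

If $s<2+d/4$, then $(h_0/b')^2=o(\log n)$ and $nh_0^{d/2}\rho_n^2\ge n^c$. Thus $\nu(h_{cv})\ge n^{c/2}$, and (A.8) gives rejection.

If $s\ge2+d/4$, then $h_0/b'\to0$, so $\nu(h_{cv})\ge c\|\delta\|_2^2/(\rho_n^{cv})^2\to\infty$. When $\|\delta\|_2\ge(\rho_n^{cv})^{1/2}$, this divergence is polynomial and (A.8) suffices. Otherwise $\|\delta\|_\infty=O(n^{-c})$ by (A.1), and rejection follows from (A.8) and $U(h_{cv})=O_p(1)$. All bounds are uniform over $\mathcal D_n(\rho_n)$. □

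## Supplemental Material: Proof of Lemmas

### S-1 Proof of Lemma 1

Put $S=\eta^\gamma+\eta^{-2s-d}\lambda$. Fix $Q$, and let $l=\eta b_Q$. On a subcube of side $\eta^2b_Q$, the root mean square of $\varphi_Q$ is at most $\eta^{-d}\lambda b_Q^s$. Applying (A.1) on such subcubes gives $|\partial^\beta\varphi_Q|\le CSl^{s-|\beta|}$ on $Q$ for $|\beta|\le k$.

For $|\beta|=k$, Leibniz's rule gives $\partial^\beta(\chi_Q\varphi_Q)=\chi_Q\partial^\beta\varphi_Q+\varrho$, with $|\varrho|\le CSl^\gamma$ and $|\nabla\varrho|\le CSl^{\gamma-1}$. For $x,y\in Q$, the increment of this derivative is therefore at most

$$|x-y|^\gamma+CSl^\gamma\min\{1,|x-y|/l\}\le(1+CS)|x-y|^\gamma.$$

Suppose instead that no cube contains both points. The derivative of the sum vanishes at $x$ unless $x$ lies in the support of some $\chi_Q$. In that case $|x-y|\ge l$, so the derivative at $x$ is at most $CSl^\gamma\le CS|x-y|^\gamma$ in absolute value. The same argument applies at $y$. □

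### S-2 Proof of Lemma 2

By scaling, take $h=L=1$. We allow $\epsilon_R$ to increase from line to line.

For a cube $Q\subset D$ of side $R$, use (A.3) with $\psi=\chi_Q\delta$. By Lemma 1 with $\lambda=R^{-s}\|\delta\|_Q$, the paths have seminorm at most $\Lambda$, where $\Lambda^2=1+\epsilon_R(1+\|\delta\|_Q^2)$. Applying (A.4) to the field divided by $\Lambda$ gives

$$\iint K(x-y)\psi(x)\psi(y)\,dx\,dy\ge\kappa\Big\{(1+a)\int\chi_Q^2\delta^2-a\epsilon_R\int_Q\delta^2-a(1+\epsilon_R)R^d\Big\}.$$

Extend $\delta$ by zero outside $D$. For cubes $Q\not\subset D$, the left side is non-negative because $K$ is positive definite.

Integrate over all translates of $Q$ and divide by $R^d$. With $D_\partial$ the part of $D$ within distance $R$ of its boundary, we obtain

$$\iint_{D^2}K_R(x-y)\delta(x)\delta(y)\,dx\,dy\ge\kappa\Big\{(1+a)\|\chi\|_2^2\int_{D\setminus D_\partial}\delta^2-a\epsilon_R\int_D\delta^2-a(1+\epsilon_R)|D|\Big\}.$$

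It remains to bound the mass in $D_\partial$. Partition $D$ into cubes $Q'$ of side $b\in[R^2,2R^2]$. The set $D_\partial$ occupies at most a fraction $2d/R$ of each, and $|D_\partial|\le2dR^{-4s-1}|D|$. By (A.1),

$$\int_{D_\partial}\delta^2\le C\sum_{Q'}|D_\partial\cap Q'|\,(b^{2s}+\|\delta\|_{Q'}^2)\le\frac CR\Big(|D|+\int_D\delta^2\Big).$$

Since $\|\chi\|_2\to1$, the lemma follows. □

### S-3 Proof of Lemma 3

Let $\Lambda=\sup_z\int|A(z,z')|dz'$, which bounds the operator norm of $A$. Then

$$\iint A^4\le\|A\|_\infty^2\|A\|_2^2,\qquad\int\Big(\int A^2dz'\Big)^2dz\le\|A\|_\infty\Lambda\|A\|_2^2.\tag{S.1}$$

The kernel $A^{(2)}(z,z')=\int A(z,x)A(z',x)\sigma_P^2(x)f_P(x)dx$ satisfies $\|A^{(2)}\|_2\le C\Lambda\|A\|_2$.

We follow the martingale argument of Hall (1984), keeping bounds that also hold when most observations have no neighbor. Write $U=\sum_jU_j$, with $U_j=(n_2v)^{-1/2}\sum_{i<j}A_{ij}e_ie_j$. By (S.1),

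$$\sum_jEU_j^4\le\frac{C(n^2\|A\|_\infty^2+n^3\|A\|_\infty\Lambda)}{n^4\|A\|_2^2}\le C\varepsilon(A)^2.$$

The sum of the conditional variances is

$$(n_2v)^{-1}\sum_{i,i'}(n-\max\{i,i'\})A^{(2)}(Z_i,Z_{i'})e_ie_{i'}.$$

It has mean one and variance at most $C(n^{-1}\|A\|_\infty\Lambda+\Lambda^2)/\|A\|_2^2\le C\varepsilon(A)^2$. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) gives asymptotic normality.

Write $u_i=u_i(\theta_P)$. The U-statistic $\sum_{i<j}A_{ij}(u_iu_j-e_ie_j)$ has mean $n_2\langle F,AF\rangle$. The conditional mean of its kernel given observation $i$ is $u_i\,(AF)(Z_i)$. Its variance is therefore at most

$$C\big(n^3\|AF\|_2^2+n^2\|\delta_P\|_\infty^2\|A\|_2^2\big).$$

Put $\vartheta=\theta-\theta_P$. Moving from $\theta_P$ to $\theta$ changes the numerator of $T$ by

$$-\vartheta'\sum_{i\ne j}A_{ij}u_i\,\partial_\theta g(X_j,\theta_P)+O\Big(|\vartheta|^2\sum_{i\ne j}|A_{ij}|\{|u_i|+\bar g(X_i)\}\bar g(X_j)\Big).$$

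The first sum has mean $O(n^2\|AF\|_2)$ and variance $O(n^3\Lambda^2+n^2\|A\|_2^2)$. The second has mean $O(n^2\Lambda)$. Dividing by $\sqrt{n_2v}\asymp n\|A\|_2$ gives the bound on $r_1$.

Finally, $(n_2v)^{-1}\sum_{i<j}A_{ij}^2u_i^2u_j^2$ has mean $1+O(\|\delta_P\|_\infty^2)$ and, by (S.1), variance $O(\varepsilon(A)^2)$. Moving to $\theta$ changes $u_i^2u_j^2$ by at most $C|\vartheta|\{|u_i|+\bar g(X_i)\}^2\{|u_j|+\bar g(X_j)\}^2$. This gives the bound on $r_2$. □

### S-4 Proof of Lemma 4

In both cases the law of $Z$ is unchanged, and the conditional moments in Assumptions 2 and 4 change by $O(\|m\|_\infty)$. Uniformly in $z$,

$$\delta_{P,\theta}=m+\delta_{P_0,\theta}+O(\|m\|_\infty|\theta-\theta_0|).$$

Integrating against $qf$ verifies Assumption 3 with $\theta_P=\theta_0$. This proves every claim but the last.

In the infimum defining $\Delta(P)$, only those $\theta$ with $\|\delta_{P,\theta}\|_f\le\|m\|_f$ matter. For them, Assumption 3 gives $|\theta-\theta_0|\le C\|m\|_f$. Therefore

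$$\delta_{P,\theta}=m-G'(\theta-\theta_0)+O(\|m\|_\infty^2).$$

Take the $L^2(f)$ inner product with $m/\|m\|_f$. □

### S-5 Proof of Lemma 5

*Step 1: One block.* Let $\xi$ be a field that generates $K$, let $Q=[0,R]^d$, and let $\Omega_R=\{\|\xi\|_Q^2\le R^s\}$. Choose $\Lambda_R\to1$ strictly larger than the bound of Lemma 1 with $\lambda=R^{-s/2}$. With an independent random sign, define

$$\zeta=\pm\Lambda_R^{-1}1_{\Omega_R}\,\chi_Q\,\xi.$$

For fixed $R$, it is bounded by a constant, by (A.1). Since $P(\Omega_R^c)\le R^{-s}$ and the variables $\xi(x)^2$ have a common integrable law, $c_R\equiv R^{-d}E\int\zeta^2\to1$. For independent copies $\zeta'$ and $\xi'$,

$$\iint\{E\zeta(x)\zeta(y)\}^2dx\,dy=E\langle\zeta,\zeta'\rangle^2\le E\langle\chi_Q\xi,\chi_Q\xi'\rangle^2\le\kappa R^d.\tag{S.2}$$

Fix $R$ so large that $c_R(1+\epsilon)^{4s/(4s+d)}>1$.

*Step 2: The prior.* Let $\tau'=(1+\epsilon)\tau$. For each cube $D$ of Section 4, let $h_D$ be (3) at its center, with $\tau'$ in place of $\tau$. Pack $D$ with cubes $Q_j$ of side $Rh_D$ and lower corners $z_j$, leaving a fraction $o(1)$ uncovered. With independent copies $\zeta_j$ of $\zeta$, put

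$$m_j(z)=Lh_D^s\,\zeta_j\Big(\frac{z-z_j}{h_D}\Big),\qquad m=\sum_jm_j.$$

By Lemma 1, $[m]_s\le L'$ for a constant $L'<L$. Also $\|m\|_\infty=O(\bar h_n^s)$.

By (A.2), $E\|m\|_f^2=\{c_R+o(1)\}\rho_n(\tau')^2$, and independence gives $\operatorname{var}\|m\|_f^2=O(\bar h_n^{4s+d})$. Hence $\|m\|_f\ge(1+c)\rho_n(\tau)$ with probability tending to one. The blocks are symmetric and independent, so

$$E\Big|\int qmf\Big|^2+E\Big|\int Gmf\Big|^2=O(\bar h_n^{2s+d})=o(1/n).\tag{S.3}$$

*Step 3: The alternatives.* For a large constant $H$, let $u_H=u1\{|u|\le H\}$ and

$$\psi=\frac{u_H-E_0[u_H\mid Z]}{E_0[u_H^2\mid Z]}.$$

Assumption 4 gives $E_0[u_H^2\mid Z]\ge\sigma^2-M/H^2$. Thus $\psi$ satisfies the conditions of Lemma 4, and $H$ can be chosen so that

$$\mathcal I(z)\equiv f(z)E_0[\psi^2\mid Z=z]\le(1+\epsilon)f(z)/\sigma^2(z).$$

Let $P_m$ have density $1+m\psi$ relative to $P_0$, and let $\mathcal L_n$ be the prior average of $dP_m^n/dP_0^n$.

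Since the coordinates of $q$ are linearly independent, there is a vector $\tilde q$ of polynomials with $\int q\tilde q'f=I_p$. Put $\tilde m=m-\tilde q'\int qmf$, so that $\int q\tilde mf=0$. Step 2 and Lemma 4 show that $P_{\tilde m}\in\mathcal M_n(\rho_n(\tau))$ with prior probability tending to one.

By Pinsker's inequality, the total variation distance between $P_m^n$ and $P_{\tilde m}^n$ is at most $C\sqrt n\|m-\tilde m\|_\infty$. Its prior expectation tends to zero by (S.3). This proves $\pi_n(\phi_n)\le E_0[\mathcal L_n\phi_n]+o(1)$.

*Step 4: The second moment.* Let $m'$ be an independent copy of $m$, and put $x_j=n\int m_jm_j'\mathcal I$. The $x_j$ are independent and symmetric, and $|x_j|\le Cn\bar h_n^{2s+d}\to0$. Therefore

$$E_0\mathcal L_n^2=E\Big(1+\int mm'\mathcal I\Big)^n\le\prod_jE\cosh x_j\le\exp\Big\{\frac{1+o(1)}2\sum_jEx_j^2\Big\}.$$

By (S.2),

$$Ex_j^2=n^2\iint\{Em_j(z)m_j(z')\}^2\,\mathcal I(z)\mathcal I(z')\,dz\,dz'\le n^2\kappa L^4h_D^{4s+d}|Q_j|\sup_{Q_j}\mathcal I^2.$$

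Summing over $j$ and using the last identity in (A.2), with $\tau'$ in place of $\tau$, gives $\sum_jEx_j^2\le2(1+\epsilon)^4\tau^2+o(1)$. □

### S-6 Proof of Lemma 6

In part (i), put $m=m_0+\delta$ and $\mathsf e_i=\omega_i$. In part (ii), put $m=m_0$ and $\mathsf e_i=\omega_i+\delta(Z_i)$. In both cases $Y_i=m(Z_i)+\mathsf e_i$ and $\mathsf e=\omega+\Psi\epsilon$. Here $\Psi=0$ in part (i), and $\Psi_{ij}=\delta_j(Z_i)$ in part (ii).

Let $\mathcal R$ denote $\mathcal R_\delta$ or $\mathcal R_0$, respectively, and let $\mathsf w=\operatorname{diag}(w(Z_i))$. Since $\mathsf e'\mathsf w\mathsf e$ does not depend on $h$, it suffices to prove

$$\max_{h\in H_n}\Big|\frac{CV(h)-\mathsf e'\mathsf w\mathsf e}{n\mathcal R(h)}-1\Big|=o_p(1).\tag{S.4}$$

We repeatedly use $|H_n|=O((\log n)^2)$, $nh^d\ge n^c$, and $n\mathcal R(h)\ge Vh^{-d}\ge n^c$.

*Step 1: The smoothing matrix.* Define

$$\hat f_i=\frac1{n-1}\sum_{j\ne i}\varphi_h(Z_i-Z_j),\qquad W_{ij}=\frac{1\{i\ne j\}\,\varphi_h(Z_i-Z_j)}{(n-1)\hat f_i}.$$

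Apply Bernstein's inequality, conditionally on $Z_i$, to $\hat f_i$ and to the average over $j$ of $h^d\varphi_h(Z_i-Z_j)^2\varsigma^2(Z_j)$. With probability tending to one, uniformly in $i$ and $h$,

$$\frac{\hat f_i}{(\varphi_h*f)(Z_i)}=1+o(1),\qquad\sum_{i,j}w(Z_i)W_{ij}^2\varsigma^2(Z_j)=\{V+o(1)\}h^{-d},$$

where the second statement also uses the law of large numbers.

On this event, $W$ has bounded row and column sums, and its entries are at most $C/(nh^d)$. Thus its operator norm is bounded. The matrix $\mathsf Q=W'\mathsf wW-2\mathsf wW$ has entries $O(1/(nh^d))$ and squared Frobenius norm $O(h^{-d})$.

In part (ii), Bernstein's inequality also shows that every cube contains at most $Cnb^d$ observations with probability tending to one. Hence $\|\Psi\|_{op}^2\le Cnb^{2s+d}=o(1)$ and $\sum_{i,i'}|(\Psi\Psi')_{ii'}|=o(n)$. It follows that $\operatorname{tr}(\mathsf Q\Psi\Psi')=o(h^{-d})$.

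*Step 2: The bias.* Let $\mathsf b_i=m(Z_i)-\sum_jW_{ij}m(Z_j)$ and $B_h=(I-S_h)m$. Given $Z_i$, the average $\hat f_i\mathsf b_i$ has mean $(\varphi_h*f)(Z_i)B_h(Z_i)$ and variance at most $Ch^{2\min\{s,1\}}/(nh^d)$.

The average $n^{-1}\sum_iw(Z_i)B_h(Z_i)^2$ has mean $\|B_h\|_w^2$ and variance at most $C\mathcal R(h)/n$. Markov's inequality and a union bound over $H_n$ therefore give, uniformly in $h$,

$$\mathsf b'\mathsf w\mathsf b=n\|B_h\|_w^2+o_p(n\mathcal R(h)).$$

*Step 3: The criterion.* We have

$$CV(h)-\mathsf e'\mathsf w\mathsf e=\mathsf b'\mathsf w\mathsf b+2\mathsf b'\mathsf w(I-W)\mathsf e+\mathsf e'\mathsf Q\mathsf e.$$

Condition on $Z_1,\dots,Z_n$. Because $W$ has zero diagonal, Steps 1 and 2 show that the conditional mean is $\{1+o_p(1)\}n\mathcal R(h)$.

The coordinates of $(\omega,\epsilon)$ are conditionally independent and centered, with bounded fourth moments, and $\|\Psi\|_{op}$ is bounded. The conditional variance is thus at most $C(\mathsf b'\mathsf w\mathsf b+h^{-d})$. This is at most $Cn\mathcal R(h)$ for all $h\in H_n$ with probability tending to one. Chebyshev's inequality and a union bound give (S.4). All constants are uniform over the functions $\delta$ allowed in the lemma. □
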